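# The Missing Factor in Tail Bounds for Regenerative Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a maximal Bennett–Fuk–Nagaev inequality for additive functionals of a Markov chain with a recurrent atom, when the sums over regeneration cycles are centered and square integrable. It holds for every horizon $n$ and level $x$, and it has no tail term for the regeneration time. Its exponential term carries Talagrand's "missing factor", with an absolute constant. If the regeneration time has finite variance, the variance parameter is at most that of the central limit theorem plus $O(x/n)$. For positive recurrent chains we also prove a two-sided version with the exact Chernoff exponent of the truncated cycles. Beyond one standard deviation, and apart from the truncation term, its relative error is small, uniformly over all chains, once an explicit Lindeberg ratio is small.

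AMS subject classification: Primary 60E15, 60J05; Secondary 60K05, 60F10.

Keywords and phrases: probability inequalities, Markov chain, regenerative method, Mills ratio, renewal measure.

## 1 Introduction

Let $X=(X_n)_{n\ge0}$ be a Markov chain with initial law $\nu$ and an atom $A$, that is, a set on which the transition probabilities do not depend on the starting point. We suppose that $A$ is visited infinitely often almost surely, whether the chain starts from $\nu$ or from $A$. Harris chains satisfying a one-step minorization reduce to this case by splitting [20]. The visit times $1\le\tau_A=\tau_A(1)<\tau_A(2)<\cdots$ cut the path into an initial block and a sequence of i.i.d. blocks. For a measurable real function $f$, write

$$S_j=\sum_{i=\tau_A(j)+1}^{\tau_A(j+1)}f(X_i),\qquad s_j=\tau_A(j+1)-\tau_A(j),\qquad F_n=\sum_{i=1}^nf(X_i),\qquad R_n=\sum_{j=1}^{l_n-1}S_j,$$

where $l_n$ is the number of visits to $A$ at times $1,\dots,n$. If $S_1$ is centered with variance $\sigma_f^2$ and $s_1$ has finite mean $\alpha$, then $F_n$ and $R_n$ obey the central limit theorem with variance $\gamma^2=\sigma_f^2/\alpha$. Their tails at $x=z\gamma\sqrt n$ should therefore be compared with the normal tail $\bar\Phi(z)\asymp(1+z)^{-1}e^{-z^2/2}$.

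Assuming also that $s_1$ has finite variance, Bertail and Clémençon [7, Theorem 1] gave a Fuk–Nagaev inequality for $R_n$. Its Bernstein form reads

$$\mathbb P_\nu(R_n\ge x)\le C_M\exp\Big\{-\frac{x^2}{2n(1+|\tilde\rho|)\tilde\sigma_f^2+c_Mx}\Big\}+(n-1)\big[\mathbb P(|S_1|\ge M_1)+\mathbb P(s_1\ge M_2)\big].\tag{1}$$

Here $\tilde\sigma_f^2$ and $\tilde\rho$ are a truncated variance and correlation, and $C_M$ depends on the chain and grows like $M_1^2+M_2^2$. Truncation aside, the variance in (1) exceeds $\gamma^2$ by the factor $\alpha(1+|\tilde\rho|)$.

Later work has mostly concerned the exponent. For geometrically ergodic chains, Adamczak [1] proved Bernstein inequalities by regeneration. Adamczak and Bednorz [2] brought the Gaussian coefficient arbitrarily close to the optimal one in the strongly aperiodic case, at the cost of the other constants. Lemańczyk [18] obtained a fixed multiple of $\gamma^2$ without strong aperiodicity. Other regenerative bounds appear in [3, 6], and bounds by different methods in [11, 21]. To our knowledge, none of these contains the factor $(1+z)^{-1}$.

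For independent variables and martingales, this factor was restored by Talagrand [24], Bentkus [5], Pinelis [22], and Fan, Grama and Liu [13]. For Markov chains and compound renewal processes, it appears in limit theorems for a fixed law under Cramér-type conditions [8, 10, 16, 17].

Here we obtain it in inequalities with absolute constants. Theorem 1 replaces $C_M$ by the missing factor, recovers $\gamma^2$, deletes the last term of (1), and controls the running maximum. Theorem 2 gives matching upper and lower bounds, up to a truncation term, when $z\ge1$ and a Lindeberg ratio is small. Corollary 3 is a Bernstein inequality with the missing factor under exponential block moments. Chains with only a multi-step minorization, which [18] covers, are not treated.

Section 2 describes the method, states the results and proves Theorem 1 from a lemma on renewal measures. The remaining proofs are in Section 3.

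## 2 Tail Inequalities for Regenerative Markov Chains

We write $\mathbb P_A,\mathbb E_A$ for the chain started in $A$, and set

$$S=F_{\tau_A},\qquad D=\max_{1\le k\le\tau_A}|F_k|,\qquad F_n^*=\max_{1\le k\le n}F_k,\qquad R_n^*=\max_{1\le k\le n}R_k.$$

We call $D$ the envelope of the initial block, and define the envelope $D_j$ of block $j$ in the same way. Under $\mathbb P_A$, $(S,\tau_A,D)$ has the law of $(S_j,s_j,D_j)$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $H(u)=(1+u)\log(1+u)-u$. For a sum of $n$ i.i.d. centered variables with variance $v$ and upper bound $b$, Bennett's tail bound [4] is $\exp\{-(nv/b^2)H(bx/(nv))\}$. Fuk and Nagaev [14] extended it to unbounded variables by truncation.

### 2.1 The regenerative approach

In [7] the probability space is partitioned according to the number of regenerations. We work instead with the planar random walk $(Z_k,T_k)=\sum_{j\le k}(S_j,s_j)$. If $\lambda,\theta\ge0$ and $\mathbb Ee^{\lambda S_1-\theta s_1}\le1$, then $e^{\lambda Z_k-\theta T_k}$ is a positive supermartingale, so

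$$\mathbb P(\exists k\ge0:\ Z_k\ge x,\ T_k\le n)\le e^{-\lambda x+\theta n}.\tag{2}$$

This is Wald's classical argument, familiar from ruin theory and from large deviations of cumulative processes [15, 16].

To improve on (2) we follow Talagrand's plan [24]: make an Esscher transformation, then prove anti-concentration under the new law. The variable that must be spread out is the time at which the level $x$ is crossed. We control it through the renewal measure of the tilted walk, which is also the central object in [8]. The difficulty is to get a constant independent of the chain, since the tilted walk may be nearly degenerate. We show that in that case (2) already beats Bennett's bound by an exponential factor.

### 2.2 Main results

**Theorem 1.** *Let $M\in(0,\infty)$ and $L\in[1,\infty]$, and put $\tilde S=S\wedge M$ and $\tilde s=\tau_A\wedge L$. Assume that*

*(i) $\mathbb E_A[\tilde s^2]<\infty$, which is automatic if $L<\infty$;*

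*(ii) $0<\tilde\sigma^2=\mathbb E_A[\tilde S^2]<\infty$ and $\mathbb E_A[\tilde S]\le0$.*

*Let $\tilde\alpha=\mathbb E_A[\tilde s]$, $\beta^2=\mathrm{Var}_A(\tilde s)$ and $\kappa=\max\{0,-\mathrm{Cov}_A(\tilde S,\tilde s)\}$. For $n\ge1$ and $x>0$, put $\bar x=x/n$ and*

$$v=\frac{\tilde\sigma^2+\kappa\bar x+\beta^2\bar x^2}{\tilde\alpha},\qquad b=M+\frac{(\tilde\alpha-1)\bar x}{2},\qquad \bar n=\min\Big\{n-1,\ \frac n{\tilde\alpha}+1+\frac{\beta^2}{\tilde\alpha^2}\Big\}.$$

*There is an absolute constant $C$ such that, with*

$$\mathcal B_n(x)=\min\Big\{1,\ C\Big(1+\frac{x^2}{nv+bx}\Big)^{-1/2}\Big\}\exp\Big\{-\frac{nv}{b^2}H\Big(\frac{bx}{nv}\Big)\Big\},$$

*we have*

$$\mathbb P_\nu(R_n^*\ge x)\le\mathcal B_n(x)+\bar n\,\mathbb P_A(S>M),\tag{3}$$

$$\mathbb P_\nu(F_n^*\ge x+2M)\le\mathcal B_n(x)+\bar n\,\mathbb P_A(F^*_{\tau_A}>M)+\mathbb P_\nu(F^*_{\tau_A}>M).\tag{4}$$

For the two-sided result we assume

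$$\alpha=\mathbb E_A[\tau_A]<\infty,\qquad \mathbb E_A[S]=0,\qquad 0<\sigma_f^2=\mathbb E_A[S^2]<\infty.\tag{5}$$

For $M\in(0,\infty]$, with $\inf\emptyset=\infty$, define

$$\Lambda_M(\lambda)=\inf\big\{\theta\ge0:\ \mathbb E_A\exp(\lambda S\,\mathbb I_{\{D\le M\}}-\theta\tau_A)\le1\big\},\qquad I_M(y)=\sup_{\lambda\ge0}\{\lambda y-\Lambda_M(\lambda)\}.$$

Thus $e^{-nI_M(x/n)}$ is the best bound that (2) gives for the truncated blocks. Put

$$z=\frac{x}{\gamma\sqrt n},\qquad \lambda_0=\frac{x}{n\gamma^2},\qquad \theta_0=\frac{z^2}{2n},\qquad \ell(u)=(1\wedge\lambda_0u)\,e^{2\lambda_0(u\wedge M)},$$

and define the Lindeberg ratio

$$\Delta=\frac{\mathbb E_A[D^2\ell(D)]}{\sigma_f^2}+\frac{\mathbb E_A[\tau_A(1\wedge\theta_0\tau_A)]}{\alpha}+\mathbb E_\nu\big[\ell(D)+(1\wedge\theta_0\tau_A)\big].$$

**Theorem 2.** *For every $\delta>0$ there is $\varepsilon>0$, depending on $\delta$ only, with the following property. Suppose that (5) holds, $z\ge1$, $M\in[1/\lambda_0,\infty]$ and $\Delta\le\varepsilon$. Put*

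$$\Psi=\bar\Phi(z)\,e^{z^2/2-nI_M(x/n)},\qquad \varrho=(1+\delta)\frac n\alpha\,\mathbb P_A(D>M)+\mathbb P_\nu(D>M).$$

*Then*

$$|\mathbb P_\nu(F_n\ge x)-\Psi|\le\delta\Psi+\varrho,\qquad |\mathbb P_\nu(F_n^*\ge x)-2\Psi|\le\delta\Psi+\varrho.$$

*The same holds for $R_n$ and $R_n^*$. If the chain starts in $A$, the last term of $\Delta$ may be omitted.*

**Corollary 3.** *Assume (5), and let $B\in(0,\infty)$ satisfy*

$$\mathbb E_A[D^3e^{D/B}]\le B\sigma_f^2,\qquad \sigma_f\,\mathbb E_A[\tau_A^2]^{1/2}\le B\alpha.$$

*There is an absolute constant $C$ such that, for all $n\ge1$ and $x>0$,*

$$\mathbb P_\nu(F_n^*\ge x)\le C\,\mathbb E_\nu[e^{D/B}]\Big(1+\frac{x^2}{n\gamma^2+CBx}\Big)^{-1/2}\exp\Big\{-\frac{x^2}{2(n\gamma^2+CBx)}\Big\}.$$

We comment on these statements before proving Theorem 1.

**Remark 1** (ON THE ASSUMPTIONS) Under the hypotheses of [7], conditions (i) and (ii) hold for all $M$ and $L$, and $\tilde\sigma\le\sigma_f$. The choice $L=1$ gives $v\le\sigma_f^2$ and $b=M$. The choice $L=\infty$ gives $v\le\gamma^2+O(x/n)$. Truncating the regeneration time produces no error term, so Theorem 1 also applies to null recurrent chains.

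The number $B$ of Corollary 3 exists whenever, under $\mathbb P_A$, $D$ has an exponential moment and $\tau_A$ has a second moment. This covers bounded centered $f$ with $\gamma>0$ on geometrically ergodic atomic chains. We do not claim that $B$ is the best coefficient of $x$.

**Remark 2** (ON THE PREFACTOR) Already for i.i.d. variables, the prefactor in $\mathcal B_n$ has the right order in both the Gaussian and the Poisson range. Take centered Bernoulli variables of parameter $v_0/n$, with $M=L=1$, and let $x=k-v_0>0$ with $k$ an integer. As $n\to\infty$, $nv+bx\to k$ and $\mathbb P(R_n\ge x)\to\mathbb P(\mathrm{Poisson}(v_0)\ge k)$.

By Stirling's formula, the Poisson mass at $k$ is at least $e^{-v_0H(x/v_0)}/(e\sqrt k)$. The masses at $k+j$ are at least half as large for $0\le j\le\frac14\min(\sqrt k,k/x)$. The limit is therefore at least
$$(8e)^{-1}(1+x^2/k)^{-1/2}e^{-v_0H(x/v_0)}.$$

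**Remark 3** (ON THE EXPONENT) Suppose that $\tau_A$ is bounded and $D\le M$. Expanding the equation that defines $\Lambda_M$ gives

$$I_M(\bar x)=\frac{\bar x^2}{2\gamma^2}-\frac{\mathbb E_A[S^3]-3\gamma^2\mathrm{Cov}_A(S,\tau_A)}{6\alpha\gamma^6}\,\bar x^3+O(\bar x^4).$$

For $L=\infty$, the exponent of Theorem 1, divided by $n$, has the same expansion with numerator $M\sigma_f^2+3\gamma^2\kappa$. To this order, the regeneration time enters only through its mean and its covariance with $S$.

In the moderate range one can also obtain a Mills factor by bounding $l_n$ separately and applying [5]. That route pays for the fluctuations of $l_n$ at order $\bar x^3$ even when the covariance vanishes.

**Remark 4** (ON THE RANGE OF THEOREM 2) For a fixed chain satisfying (5), dominated convergence gives $\Delta\to0$ as $x/n\to0$ in two cases:

- $\mathbb E_A[D^2]<\infty$, and $M=c/\lambda_0$ with $c\ge1$ fixed;
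- $D$ has an exponential moment under $\mathbb P_A$ and $\mathbb P_\nu$, and $M=\infty$, so that $\varrho=0$.

No aperiodicity or lattice condition is needed. Under the hypotheses of Corollary 3, for a start in $A$, Section 3.3 shows that Theorem 2 applies with $\varrho=0$ whenever $\gamma\sqrt n\le x\le c(\delta)n\gamma^2/B$.

The constant in Theorem 1 is effective, but we have not tried to make it small. The number $\varepsilon$, and hence the constant in Corollary 3, comes from a compactness argument and is not explicit.

**Proof of Theorem 1.** There are four steps: truncation, a dichotomy for the exponent, the study of the tilted law, and anti-concentration of the passage time.

*Step 1: truncation.* In this proof $(Z_k,T_k)=\sum_{j\le k}(S_j\wedge M,\ s_j\wedge L)$. Put
$$P=\mathbb P(\exists k:\ Z_k\ge x,\ T_k\le n).$$
Block $j$ can meet $\{1,\dots,n\}$ only if $j\le n-1$ and $T_{j-1}\le n$. The latter event is independent of block $j$. Lorden's inequality [19] states that
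$$\sum_{k\ge0}\mathbb P(T_k\le n)\le n/\tilde\alpha+\mathbb E_A[\tilde s^2]/\tilde\alpha^2.$$
Hence the probability that one of these blocks has a sum above $M$ is at most $\bar n\,\mathbb P_A(S>M)$. Outside that event, $R_n^*\ge x$ implies the event defining $P$, because truncation only shortens the blocks.

For (4), we exclude in the same way all blocks, including the initial one, in which some partial sum exceeds $M$. The initial block and the last incomplete block then contribute at most $2M$. It remains to prove $P\le\mathcal B_n(x)$. From now on $\mathbb E=\mathbb E_A$.

*Step 2: a dichotomy.* The functions

$$g_1(u)=\frac{e^u-1}{u}=\int_0^1e^{tu}dt,\qquad g_2(u)=\frac{e^u-1-u}{u^2}=\int_0^1(1-t)e^{tu}dt$$

are positive and increasing on $\mathbb R$. Let $a=\log(1+b\bar x/v)$, and write $g_1,g_2$ for their values at $a$. We shall use

$$2\le\frac{g_1}{g_2}\le a+2,\qquad e^ag_2\le g_1^2,\qquad \frac{(1+a)^2}{3}\le\frac{e^a}{g_2}\le6(1+a)^2,\qquad g_2(a-4)\le\frac{g_2}{2}.\tag{6}$$

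The first follows from the power series and from $g_1=1+ag_2$. The second is equivalent to $e^a(1-a)\le1$. For the third, $e^{-a}g_2=\int_0^1te^{-at}dt$ lies between $1/(2e(1+a)^2)$ and $\min(1/2,a^{-2})$. For the last, log-convexity gives $g_2(a-4)/g_2(a)\le g_2(-4)/g_2(0)<1/2$.

Set $\lambda=a/b$, $\theta=v\lambda^2g_2$ and $d=\tilde\alpha\theta$. Since $\bar x=v\lambda g_1$, we have $\theta=\lambda\bar xg_2/g_1\le\lambda\bar x/2$. A direct computation and the inequality $u-\log(1+u)\ge u^2/(2+2u)$ give

$$\lambda x-n\theta=\frac{nv}{b^2}H\Big(\frac{bx}{nv}\Big),\qquad n\theta\ge\frac{x^2}{2(nv+bx)}.\tag{7}$$

For $\theta'\in[0,\theta]$, let $Y=\lambda\tilde S-\theta'(\tilde s-\tilde\alpha)$. Then $Y\le a$, because $\tilde s\ge1$. Also $\mathbb EY\le0$ and $\mathbb EY^2\le\lambda^2(\tilde\sigma^2+\kappa\bar x+\beta^2\bar x^2/4)$. From $e^Y=1+Y+Y^2g_2(Y)$ we get

$$\mathbb Ee^Y=1+d-e_1-e_2-e_3,\tag{8}$$

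where the three deficits

$$e_1=-\mathbb EY,\qquad e_2=\mathbb E\big[Y^2(g_2-g_2(Y))\big],\qquad e_3=d-g_2\,\mathbb EY^2\ge\tfrac34g_2\lambda^2\beta^2\bar x^2$$

are nonnegative. In particular $\mathbb Ee^{\lambda\tilde S-\theta\tilde s}\le e^{-d}(1+d)\le1$.

Let $\Lambda$ be the least $\theta'\in[0,\theta]$ such that $\mathbb Ee^{\lambda\tilde S-\theta'\tilde s}\le1$. By (2), $P\le e^{-\lambda x+n\Lambda}\le e^{-\lambda x+n\theta}$. In view of (7), it suffices to show that

$$P\le C(1+n\theta)^{-1/2}e^{-\lambda x+n\theta}.\tag{9}$$

Fix $c_0=e^{-5}/6$ and $\eta=c_0/84^2$. If $\Lambda<(1-\eta)\theta$, then (2) gains the factor $e^{-\eta n\theta}$, and (9) follows.

Assume from now on that $\Lambda\ge(1-\eta)\theta$, and take $\theta'=\Lambda$ in the definition of $Y$. By continuity $\mathbb Ee^{\lambda\tilde S-\Lambda\tilde s}=1$, so
$$\mathbb Ee^Y=e^{\tilde\alpha\Lambda}\ge1+(1-\eta)d+(1-\eta)^2d^2/2.$$
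Comparison with (8) yields

$$e_1+e_2+e_3\le\eta d,\qquad d\le3\eta.\tag{10}$$

*Step 3: the tilted law.* Let $\mathbb Q$ be the law under which the blocks are i.i.d. with density $e^{\lambda\tilde S-\Lambda\tilde s}=e^{Y-\tilde\alpha\Lambda}\le e^a$. Define

$$\zeta=\theta\tilde s,\qquad\bar\zeta=\zeta-d,\qquad Y'=\frac{Y}{1+a},\qquad\xi=\frac{\lambda\tilde S}{1+a}=Y'+\frac{\Lambda}{\theta(1+a)}\,\bar\zeta.$$

First, the time coordinate fluctuates little. By the bound on $e_3$,
$$\mathbb E\bar\zeta^2=\lambda^2\bar x^2\beta^2g_2^2/g_1^2\le2\eta d\,g_2/g_1^2.$$
Hence $\mathbb E_{\mathbb Q}\bar\zeta^2\le2\eta d$ by (6). We have $\mathbb E\bar\zeta=0$, $|e^Y-1|\le g_1|Y|$ and $\mathbb EY^2\le d/g_2$. The Cauchy–Schwarz inequality then gives
$$|\mathbb E_{\mathbb Q}\bar\zeta|\le|\mathbb E[(e^Y-1)\bar\zeta]|\le\sqrt{2\eta}\,d.$$
Using (10) again,

$$m:=\mathbb E_{\mathbb Q}\zeta\in[d/2,2d],\qquad\mathbb E_{\mathbb Q}\zeta^2\le10\eta d.\tag{11}$$

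Next, (6) gives $\mathbb E_{\mathbb Q}Y'^2\le6d$. Moreover $\mathbb E[Ye^Y]=\mathbb EY+\mathbb E[Y^2g_1(Y)]$ lies in $[-\eta d,(a+2)d]$, so $|\mathbb E_{\mathbb Q}Y'|\le2d$. Consequently

$$|\mathbb E_{\mathbb Q}\xi|\le6m,\qquad\mathbb E_{\mathbb Q}[\xi^2+\zeta^2]\le28m.\tag{12}$$

Finally, the walk does fluctuate across its drift. The bound on $e_2$ and the last part of (6) give $g_2\mathbb E[Y^2;Y<a-4]\le2\eta d$. With the bound on $e_3$, this gives $g_2\mathbb E[Y^2;Y\ge a-4]\ge d/2$. On $\{Y\ge a-4\}$ we have $|Y'|\le4$, and the density of $\mathbb Q$ is at least $e^{a-5}$. By (6),
$$\mathbb E_{\mathbb Q}[Y'^2;|Y'|\le4]\ge c_0d.$$

Let $\chi=\xi-(\mathbb E_{\mathbb Q}\xi/m)\zeta$. In $L^2(\mathbb Q)$,
$$\|\chi-Y'\|\le\|\bar\zeta\|+6\|\zeta\|\le21\sqrt{\eta d}=\tfrac14\sqrt{c_0d}.$$
Since $|1-e^{iu}|\ge|u|/2$ for $|u|\le2$, we obtain, for $|t|\le1/2$,

$$\|1-e^{it\chi}\|\ge\|1-e^{itY'}\|-|t|\,\|\chi-Y'\|\ge\tfrac14|t|\sqrt{c_0d}.\tag{13}$$

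*Step 4: anti-concentration.* We use the following lemma, proved in Section 3.1. Write $\square(y,r)=[y-1,y+1]\times[r-1,r+1]$.

**Lemma 4** (A UNIFORM BOUND FOR PLANAR RENEWAL MEASURES) *Let $(\Xi_k)_{k\ge0}$ be a random walk started at $0$, with increments distributed as $(\xi,\zeta)$, where $\zeta\ge0$ and $m=\mathbb E\zeta\in(0,\infty)$. Put $\chi=\xi-(\mathbb E\xi/m)\zeta$. Suppose that, for some $\Gamma\ge1$,*

$$|\mathbb E\xi|\le\Gamma m,\qquad\mathbb E[\xi^2+\zeta^2]\le\Gamma m,\qquad\mathbb E|1-e^{it\chi}|^2\ge mt^2/\Gamma\quad\text{for }|t|\le1/\Gamma.$$

*Then there is $C_\Gamma$, depending on $\Gamma$ only, such that for all real $y$ and $r$,*

$$\sum_{k\ge0}\mathbb P(\Xi_k\in\square(y,r))\le\frac{C_\Gamma}{m\sqrt{1+r_+}},\qquad\mathbb P(\exists k:\ \Xi_k\in\square(y,r))\le\frac{C_\Gamma}{\sqrt{1+r_+}}.$$

By (11)–(13), the lemma applies under $\mathbb Q$ to $\Xi_k=(\lambda Z_k/(1+a),\theta T_k)$, with the absolute constant $\Gamma=32/c_0$.

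Let $N=\inf\{k:Z_k\ge x\}$, with $T_\infty=\infty$. The overshoot $Z_N-x$ is at most $M$, and $\lambda M\le a$. So if $|\theta T_N-r|\le1$, the walk $\Xi$ visits $\square(\lambda x/(1+a),r)$. Changing measure at time $N$ and using $\Lambda\ge\theta/2$, we get

$$\begin{aligned}P&=\mathbb E_{\mathbb Q}\big[e^{-\lambda Z_N+\Lambda T_N};\,T_N\le n\big]\\&\le e^{-\lambda x+n\Lambda}\sum_{j\ge0}e^{-j/2}\,\mathbb Q\big(n\theta-j-1<\theta T_N\le n\theta-j\big)\\&\le Ce^{-\lambda x+n\theta}\sum_{j\ge0}\frac{e^{-j/2}}{\sqrt{1+(n\theta-j)_+}}.\end{aligned}$$

Since $1+n\theta\le(1+j)(1+(n\theta-j)_+)$, this proves (9). $\square$

## 3 Technical Details

### 3.1 Proof of Lemma 4

Write $\Xi_k=(Z_k,T_k)$, $\rho=\mathbb E\xi/m$ and $W_k=Z_k-\rho T_k$. Then $\mathbb E\chi=0$ and $\mathbb E\chi^2\le4\Gamma^3m$. Put $\epsilon=1/(68\Gamma^5)$.

We have $1-\mathbb Ee^{-\zeta/\Gamma}\ge m/(2\Gamma)$, so $\sum_k\mathbb P(T_k\le r+1)\le2\Gamma e^{(r+1)/\Gamma}/m$. This proves the first bound for $r\le1/\epsilon$.

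Let $r>1/\epsilon$. For real $t$ and $u$, set
$$w=1/r-iu,\qquad\varphi=\mathbb Ee^{it\chi-w\zeta},\qquad\varphi_1=\mathbb E[\zeta e^{it\chi-w\zeta}].$$
Then $|\varphi|<1$, $|\varphi_1|\le m$, and

$$\sum_{k\ge1}\mathbb E\big[T_ke^{-T_k/r}e^{i(tW_k+uT_k)}\big]=\sum_{k\ge1}k\varphi_1\varphi^{k-1}=\frac{\varphi_1}{(1-\varphi)^2}.\tag{14}$$

We bound $|1-\varphi|$ from below in two ways. Since $|e^c-1-c|\le|c|^2/2$ when $\operatorname{Re}c\le0$,
$$|1-\varphi|\ge m\big(|w|-4\Gamma^3t^2-\Gamma|w|^2\big).$$
Also $\operatorname{Re}(1-c)\ge|1-c|^2/2$ when $|c|\le1$, and $|1-e^{it\chi}|\le|1-e^{it\chi-w\zeta}|+|w|\zeta$. Hence, for $|t|\le1/\Gamma$,
$$|1-\varphi|\ge\tfrac14\mathbb E|1-e^{it\chi}|^2-\tfrac12|w|^2\mathbb E\zeta^2\ge m\Big(\frac{t^2}{4\Gamma}-\frac{\Gamma|w|^2}{2}\Big).$$
Add $32\Gamma^4$ times the second inequality to the first. For $|t|,|u|\le\epsilon$ we have $17\Gamma^5|w|\le1/2$, and so

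$$|1-\varphi|\ge c_\Gamma\,m\,(1/r+|u|+t^2)\tag{15}$$

for some $c_\Gamma>0$ depending on $\Gamma$ only.

We now smooth as in Esseen's concentration inequality [12]. The Fejér kernel
$$\psi(s)=\Big(\frac{\sin(\epsilon s/2)}{\epsilon s/2}\Big)^2=\frac1\epsilon\int_{-\epsilon}^{\epsilon}\Big(1-\frac{|t|}{\epsilon}\Big)e^{its}dt$$
is nonnegative, and is at least $1/2$ for $|s|\le1+\Gamma$. On $\{\Xi_k\in\square(y,r)\}$ we therefore have
$$T_ke^{-T_k/r}\,\psi(W_k-y+\rho r)\,\psi(T_k-r)\ge r/(8e^2).$$
Take expectations and sum over $k$. By (14) and (15),

$$\sum_k\mathbb P(\Xi_k\in\square(y,r))\le\frac{C_\Gamma}{rm}\iint_{\mathbb R^2}\frac{dt\,du}{(1/r+|u|+t^2)^2}=\frac{2\pi C_\Gamma}{m\sqrt r}.$$

This proves the first bound.

For $0\le k\le1/m$ we have $\mathbb EZ_k^2\le2\Gamma^2$ and $\mathbb ET_k\le1$, so $\mathbb P(|Z_k|\le4\Gamma,\ T_k\le4)\ge1/2$. There are at least $1/m$ such integers $k$. By the strong Markov property, a walk that has entered $\square(y,r)$ spends on average at least $1/(2m)$ steps in the concentric square of half-side $1+4\Gamma$. Cover this square by $O(\Gamma^2)$ squares $\square(y',r')$ and apply the first bound to each. The second bound follows. $\square$

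### 3.2 Proof of Theorem 2

If the theorem is false for some $\delta$, there is a sequence of chains, functions and parameters $(\nu,n,x,M)$ with $\Delta\to0$ along which the conclusion fails. All limits below are taken along this sequence.

*Step 1: rescaling and truncation.* Multiply sums by $\lambda_0$ and time by $\theta_0$. The horizon becomes $K=z^2/2\ge1/2$ and the level becomes $2K$. We may assume that $K$ converges in $[1/2,\infty]$.

Replace $f$ by zero on every block whose envelope exceeds $M$. Let $\xi_j,\zeta_j,\xi_j^*$ be the resulting rescaled sum, length and envelope of block $j$, with $j=0$ for the initial block. To treat $R_n$ and $R_n^*$, set $\xi_0=0$. Define

$$Z_k=\sum_{j=0}^k\xi_j,\qquad T_k=\sum_{j=0}^k\zeta_j,\qquad Z(t)=\sum_{j:\,T_j\le t}\xi_j.$$

A superscript $\circ$ means that block $0$ is omitted. Let $F(t)$ be the modified and rescaled partial sum process.

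Put $h=\mathbb E\zeta_1=\theta_0\alpha$, so that $\lambda_0^2\sigma_f^2=2h$. We drop the index $1$. Since $\Delta\to0$ and $\lambda_0M\ge1$,

$$\mathbb E\big[\xi^{*2}(1\wedge\xi^*)e^{2\xi^*}\big]+\mathbb E[\zeta(1\wedge\zeta)]=o(h),\qquad\mathbb E\xi=o(h),\qquad\mathbb E\xi^2=(2+o(1))h.\tag{16}$$

Jensen's inequality for $u\mapsto u^2/(1+u)$ shows that $h\to0$. Moreover,

$$(\xi_0^*,\zeta_0)\to0\ \text{ in probability},\qquad\mathbb Ee^{2\xi_0^*}=O(1).\tag{17}$$

This follows from the last term of $\Delta$, and is our only use of that term. For a start in $A$, (17) already follows from (16) and $h\to0$.

For each $\eta>0$, Wald's identity for the increments $\zeta_j\wedge\eta$ gives, uniformly in $t\ge0$,

$$h\sum_{k\ge0}\mathbb P(T_k^\circ\le t)\le\frac{h(t+\eta)}{\mathbb E[\zeta\wedge\eta]}=(1+o(1))(t+\eta).\tag{18}$$

Since $K/h=n/\alpha$ and $K\ge1/2$, the modification eventually changes the path before the horizon with probability at most $\varrho$. We therefore reach a contradiction if we prove

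$$\mathbb P(F(K)\ge2K)\sim\Psi,\qquad\mathbb P\Big(\sup_{t\le K}F(t)\ge2K\Big)\sim2\Psi,\tag{19}$$

and the same with $Z(\cdot)$ in place of $F(\cdot)$.

By (16) and the invariance principle under Lindeberg's condition [23], the process $Z^\circ_{\lfloor t/h\rfloor}$ converges in law to Brownian motion with variance $2t$. Also $T^\circ_{\lfloor t/h\rfloor}\to t$ locally uniformly in probability. By (16)–(18), the largest envelope met in a bounded time interval tends to zero in probability. Hence $Z^\circ(\cdot)$, $Z(\cdot)$ and $F(\cdot)$ all converge to the same Brownian motion.

*Step 2: the saddle point.* Let $G(p,q)=\mathbb Ee^{p\xi-q\zeta}$, for complex $p,q$ with $|p|\le3/2$, $|q|\le3$ and $\operatorname{Re}q\ge0$. The difference between $e^{p\xi-q\zeta}$ and $1+p\xi+p^2\xi^2/2-q\zeta$ equals
$$(e^{p\xi}-1-p\xi-p^2\xi^2/2)+(e^{-q\zeta}-1+q\zeta)+(e^{p\xi}-1)(e^{-q\zeta}-1).$$
Its modulus is at most
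$$C\big\{\xi^2(1\wedge|\xi|)e^{2|\xi|}+\zeta(1\wedge\zeta)+|\xi|(1\wedge\zeta)\big\}.$$
By (16) and the Cauchy–Schwarz inequality, uniformly on this domain,

$$(G(p,q)-1)/h\to p^2-q.\tag{20}$$

The function $\Lambda(p)=\Lambda_M(\lambda_0p)/\theta_0$ is convex, by Hölder's inequality. By (20) it converges to $p^2$ on $(0,3/2)$. Thus the concave function $2p-\Lambda(p)$ attains its maximum over $[0,\infty)$ at a point tending to $1$. From now on $p$ denotes that point, and $q=\Lambda(p)\to1$. We have

$$G(p,q)=1,\qquad nI_M(x/n)=K(2p-q).$$

If $K$ has a finite limit, then $\Psi\sim\bar\Phi(z)$, and (19) follows from Step 1 and the reflection principle. We assume henceforth that $K\to\infty$, so that

$$\Psi\sim\Psi_0:=\frac{e^{-K(2p-q)}}{\sqrt{4\pi K}}.$$

Let $\mathbb Q$ tilt each block $j\ge1$ by $e^{p\xi_j-q\zeta_j}$. Put $m=\mathbb E_{\mathbb Q}\zeta$ and $\chi=\xi-2\zeta$. By the implicit function theorem, $2=\Lambda'(p)=\mathbb E_{\mathbb Q}\xi/m$, so $\mathbb E_{\mathbb Q}\chi=0$. Since $G$ is analytic, (20) may be differentiated near $(1,1)$. This gives

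$$m\sim h,\qquad\mathbb E_{\mathbb Q}\xi^2\sim\mathbb E_{\mathbb Q}\chi^2\sim2m,\qquad\mathbb E_{\mathbb Q}[\chi^4+\zeta^2+\zeta^3]=o(m).\tag{21}$$

As $|1-e^{iu}|^2\ge u^2-u^4/12$, Lemma 4 eventually applies under $\mathbb Q$ with $\Gamma=3$.

*Step 3: the renewal measure.* We claim that
$$\omega=m\sqrt{4\pi K}\sum_{k\ge0}\mathbb Q\big((Z_k^\circ-2K,\ T_k^\circ-K)\in\cdot\,\big)$$
converges vaguely to Lebesgue measure on $\mathbb R^2$. A shear preserves Lebesgue measure, so we may replace the first coordinate by $Z_k^\circ-2T_k^\circ$. We may also insert the weight $(T_k^\circ/K)e^{1-T_k^\circ/K}$, which tends to $1$ uniformly when $T_k^\circ-K$ is bounded. Call the resulting measure $\omega'$.

Use the notation of (14) under $\mathbb Q$, with $r=K$. By (21) and the Cauchy–Schwarz inequality, $\mathbb E_{\mathbb Q}[|\chi|^3+|\chi|\zeta]=o(m)$. Also $|w+t^2|\ge(|w|+t^2)/\sqrt2$. A second-order Taylor expansion therefore gives, uniformly for bounded $(t,u)$,
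$$\varphi_1=m(1+o(1)),\qquad1-\varphi=m(w+t^2)(1+o(1)).$$

Let $\psi(a,b)=\iint\hat\psi(t,u)e^{i(ta+ub)}dt\,du$ be integrable, with $\hat\psi$ continuous and compactly supported. Apply (14) and replace $(t,u)$ by $(t/\sqrt K,u/K)$. Dominated convergence gives

$$\int\psi\,d\omega'=e\sqrt{4\pi}\iint\hat\psi\Big(\frac t{\sqrt K},\frac uK\Big)\frac{e^{-iu}(1+o(1))}{(1+t^2-iu)^2}\,dt\,du\ \longrightarrow\ 4\pi^2\hat\psi(0,0)=\iint\psi.$$

Here we used $\int e^{-iu}(c-iu)^{-2}du=2\pi e^{-c}$ for $c>0$.

We conclude by a standard device [9, Chapter 10]. Choose a strictly positive $\psi_0$ of this type, for instance a product of sums of two Fejér kernels with incommensurable widths. Apply the limit to $\psi_0(a,b)e^{i(ta+ub)}$ for every $(t,u)$. By Lévy's continuity theorem, $\psi_0\,d\omega'$ converges weakly to $\psi_0\,da\,db$. This proves the claim.

Now define
$$U(y,r)=\sum_{k\ge0}\mathbb P(Z_k\ge2K+y,\ T_k\le K+r).$$
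By change of measure,
$$\frac{hU^\circ(y,r)}{\Psi_0}=\frac hm\int_{\{a\ge y,\ b\le r\}}e^{-pa+qb}\,\omega(da,db).$$
Lemma 4 gives $\omega(\square(a,b))\le C\sqrt{K/(1+(K+b)_+)}\le C\sqrt{1+|b|}$. Together with the claim, this yields the following for $U^\circ$:

$$\frac{hU(y,r)}{\Psi_0}\to e^{r-y},\qquad\frac{hU(y,r)}{\Psi_0}\le Ce^{-py+qr}\sqrt{1+|r|}\qquad(y,r\in\mathbb R).\tag{22}$$

The convergence is locally uniform, by monotonicity. Since $U(y,r)=\mathbb E\,U^\circ(y-\xi_0,r-\zeta_0)$ and the integrand is at most $U^\circ(y-\xi_0^*,r)$, (17) shows that (22) holds for $U$ as well.

*Step 4: first passage.* Fix $y$, $r$ and $\eta>0$. Let $\mathcal E$ be the event that $\xi_0^*\ge2K+y$, or that for some $k\ge0$,
$$T_k\le K+r,\qquad\xi_{k+1}^*>\eta,\qquad Z_k+\xi_{k+1}^*\ge2K+y.$$
We have $\Psi_0=e^{-K(1+o(1))}$, and $\mathbb E[e^{p\xi^*};\xi^*>\eta]=o(h)$ by (16). By independence, (17) and (22),

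$$\mathbb P(\mathcal E)\le O(e^{-4K})+\mathbb E\big[U(y-\xi^*,r);\,\xi^*>\eta\big]=o(\Psi_0).\tag{23}$$

Let $N=\inf\{k\ge0:Z_k\ge2K+y\}$, and put
$$\Theta(r)=\frac{\mathbb P(T_N\le K+r)}{\Psi_0},\qquad J(s,t)=h\sum_{k\ge0}\mathbb P(Z_k^\circ\ge-s,\ T_k^\circ\le t).$$
By (18), $J(s,t)\le C(1+t)$. For fixed $s\ge0$, Step 1 gives
$$J(s,t)\to J_\infty(s,t)=\int_0^t\bar\Phi\big(-s/\sqrt{2u}\big)\,du.$$
The domination needed here is $\mathbb P(T^\circ_{\lfloor u/h\rfloor}\le t)\le e^tG(0,1)^{\lfloor u/h\rfloor}\le Ce^{t-u/2}$. By monotonicity, the convergence is locally uniform in $t\ge0$.

The strong Markov property at $N$ gives

$$hU(y,r)=\mathbb E\big[J(Z_N-2K-y,\ K+r-T_N);\ T_N\le K+r\big].\tag{24}$$

Apply (24) at $r+1$, and use (22) and $J(0,1)\to1/2$. We obtain

$$\Theta(r)\le Ce^{-py+qr}\sqrt{1+|r|}\qquad\text{for all }r.\tag{25}$$

By Helly's theorem, every subsequence has a further subsequence along which $\Theta$ converges to some nondecreasing $\Theta_\infty$ at its continuity points. In (24), the overshoot $Z_N-2K-y$ lies in $[0,\eta]$ outside $\mathcal E$. Bound (25) makes very negative values of $T_N-K$ negligible, and on the remaining range (23) makes $\mathcal E$ negligible. Hence
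$$\int_{(-\infty,r]}J_\infty(0,r-t)\,d\Theta_\infty(t)\le e^{r-y}\le\int_{(-\infty,r]}J_\infty(\eta,r-t)\,d\Theta_\infty(t).$$
Let $\eta\downarrow0$. Since $J_\infty(0,t)=t/2$, we find $\int_{-\infty}^r\Theta_\infty(t)\,dt=2e^{r-y}$ for all $r$. Therefore $\Theta(r)\to2e^{r-y}$ along the whole sequence.

The event $\{Z(K)\ge2K+y\}$ requires $T_N\le K$. Given $K-T_N=t$ and an overshoot $s$, its conditional probability is $\mathbb P(Z^\circ(t)\ge-s)$. For fixed $s$, this tends to $\bar\Phi(-s/\sqrt{2t})$ locally uniformly in $t>0$. Small and large values of $t$ are negligible, by the limit of $\Theta$. Using (23) and letting $\eta\downarrow0$ again, we conclude that for every $y$,

$$\mathbb P\Big(\sup_{t\le K}Z(t)\ge2K+y\Big)\sim2e^{-y}\Psi_0,\qquad\mathbb P(Z(K)\ge2K+y)\sim e^{-y}\Psi_0.\tag{26}$$

This proves (19) for $Z(\cdot)$.

Finally, take $\mathcal E$ with $y=r=0$. Outside $\mathcal E$,
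$$Z(K)\ge2K+\eta\ \Longrightarrow\ F(K)\ge2K\ \Longrightarrow\ Z(K)\ge2K-\eta,$$
and the same implications hold for the suprema over $[0,K]$. So (23) and (26) give (19) on letting $\eta\downarrow0$. $\square$

### 3.3 Proof of Corollary 3

Let the chain first start in $A$. We then count the initial block as an ordinary one, and let $(Z_k,T_k)$ be the walk of block sums and lengths. Let $b=C_1B$, where $C_1\ge8$ is an absolute constant chosen below. Put

$$\lambda=\frac{x}{n\gamma^2+bx}\le\frac1{8B},\qquad V=\lambda x,\qquad\theta=\frac{\gamma^2\lambda^2}{2}(1+4\lambda B)\le\gamma^2\lambda^2.$$

The variable $Y=\lambda S-\theta\tau_A$ satisfies $\mathbb E_AY=-\theta\alpha$, $\|Y\|_2\le\lambda\sigma_f(1+\lambda B)$ and $Y\le\lambda D$. Since $e^Y\le1+Y+Y^2/2+Y_+^3e^{Y_+}/6$,

$$\mathbb E_Ae^Y\le1-\theta\alpha+\tfrac12\lambda^2\sigma_f^2(1+3\lambda B)=1-\tfrac12\lambda^3B\sigma_f^2.\tag{27}$$

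As $n\gamma^2\lambda=x(1-b\lambda)$ and $4B\le b/2$, we also have

$$nI_\infty(x/n)\ge\lambda x-n\theta\ge\frac V2\Big(1+\frac{b\lambda}{2}\Big).\tag{28}$$

We show that

$$\mathbb P_A(F_n^*\ge x)\le C(1+V)^{-1/2}e^{-V/2}.\tag{29}$$

*Case $b\lambda<1/2$.* Here $\lambda_0\le2\lambda<1/b$. For $M=\infty$, whenever $\lambda_0B\le1/2$, the first two terms of $\Delta$ sum to at most $\lambda_0B+(\lambda_0B)^2/2$. Choose $C_1$ so large that this is below the $\varepsilon$ of Theorem 2 for $\delta=1$. If $z\ge1$, that theorem and (28) give $\mathbb P_A(F_n^*\ge x)\le3e^{-V/2}/(z\sqrt{2\pi})$. This implies (29), because $V\le z^2$. If $z<1$, then $V<1$ and (29) is trivial.

*Case $b\lambda\ge1/2$.* Distinguish according to whether the block in which $x$ is reached has envelope at most $1/\lambda$. By (2) and Markov's inequality,

$$\begin{aligned}\mathbb P_A(F_n^*\ge x)&\le\mathbb P(\exists k:\ Z_k\ge x-1/\lambda,\ T_k\le n)+\sum_{k\ge0}\mathbb P(T_k\le n,\ Z_k+D_{k+1}\ge x,\ \lambda D_{k+1}>1)\\&\le e^{-\lambda x+n\theta}\Big(e+\frac{\mathbb E_A[e^{\lambda D};\lambda D>1]}{1-\mathbb E_Ae^Y}\Big).\end{aligned}$$

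The numerator is at most $\lambda^3B\sigma_f^2$. By (27) and (28), the right side is at most $(e+2)e^{-5V/8}$, which implies (29).

For a general initial law, regard the right side of (29) as a function $\phi$ of $x\ge0$, with $\phi(0)=C\ge1$. Since $0\le dV/dx\le1/b$, we have $\phi((x-u)_+)\le e^{u/b}\phi(x)$ for $u\ge0$. The strong Markov property at $\tau_A$ now gives
$$\mathbb P_\nu(F_n^*\ge x)\le\mathbb E_\nu\big[\phi((x-D)_+)\big]\le\mathbb E_\nu[e^{D/B}]\,\phi(x).\qquad\square$$
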